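# Equivalence of Cluster and Single-Spin Updates on Lattice Boltzmann Machines with Nonvanishing Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that one Swendsen-Wang step is equivalent to one sweep of single-spin flips, up to a factor independent of the system size, on short-range lattice Boltzmann machines with nonvanishing fields. The assumptions are that the parameters are bounded, that the nonzero couplings are bounded away from zero, and that every spin is within a fixed graph distance of a field of at least a fixed strength. The signs, the dimension and the temperature are arbitrary, so critical points are included. Consequently, if a periodic finite-range Ising model with connected interactions has a term with an odd number of spins, then no periodic short-range representation by bounded groups of hidden spins allows the Swendsen-Wang algorithm to change the dynamical exponent. In particular, the speed-up reported for the Kagomé model with two- and three-spin interactions stays bounded as the system grows.

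## I. Introduction

Auxiliary variables are a standard way to build global Monte Carlo updates. The Swendsen-Wang (SW) and Wolff algorithms [1–3] use bond variables, and for the zero-field ferromagnet they have a much smaller measured dynamical exponent $z$ than the single-spin flip (SSF) algorithm. The hidden spins of a Boltzmann machine (BM) have been proposed as a way to carry this gain over to other models [4, 5].

Yoshioka, Akagi, and Katsura [6] mapped Ising models with arbitrary many-spin interactions exactly to BMs, and ran the SW algorithm on the result. For a critical model on the Kagomé lattice they measured a reduced exponent. They left open whether the reduction survives in large systems, which of the many equivalent BMs is best, and whether switching between BMs helps.

The difficulty is that the mapping creates local fields. Such fields are known from simulations to hinder cluster flips [7, 8]. However, they may sum to zero over a cluster, and they need not destroy the critical point. Both happen in the Kagomé model.

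Rigorous work has not decided the matter. The SW algorithm mixes in polynomial time for Ising ferromagnets with fields of one sign [9, 10]. In a uniform nonzero field it has a size-independent gap on bounded-degree graphs [11]. The Li-Sokal bound $z\ge\alpha/\nu$ [12] is far below the SSF exponent, and the criteria of Ref. [13] for embedding algorithms are heuristic. The closest result is due to Blanca, Gheissari, Park, and Zhang [14]. Sharpening a comparison of Ullrich [15], they showed for ferromagnetic Potts models of bounded degree that an SW step is at least as good as an SSF sweep, up to a constant. They also transferred bounds in the opposite direction, but only in the high-temperature phase, where clusters are small.

In this work we prove the opposite inequality at every temperature, with a constant factor, for lattice BMs with nonvanishing fields (Theorem 1). For generalized Ising models with odd interactions, this answers the three questions above at the level of exponents: all local BMs give the exponent of the SSF algorithm, and random switching cannot lower it (Theorem 2). The proof has two steps. First, the shape of a large cluster almost determines its sign, so the cluster is flipped with exponentially small probability. Second, the large flips that do occur can be reproduced by growing a droplet with local updates.

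Section II proves the comparison. Section III applies it to generalized Ising models, and Sec. IV discusses its limits. Appendices A and B prove two auxiliary bounds by known methods. Appendix C extends the upper bound to a class of continuous spin models.

## II. Comparison of Cluster and Single-Spin Updates

A BM on a finite graph $(V,E)$ with $N=|V|$ spins $s_v=\pm1$ is the distribution
$$
\tilde\pi(s)\propto\exp\Big(\sum_{uv\in E}W_{uv}s_us_v+\sum_{v\in V}b_vs_v\Big).\tag{1}
$$
The inverse temperature is absorbed in the parameters. In this section we do not distinguish visible from hidden spins. Fix integers $d,K\ge1$.

- The BM is **$K$-local** if its spins are placed on $\mathbb Z^d$ or on a torus $(\mathbb Z/L\mathbb Z)^d$, at most $K$ per point, coupled spins are at lattice distance at most $K$ in the maximum norm, and $1/K\le|W_e|\le K$ and $|b_v|\le K$ for all $e\in E$, $v\in V$.
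- The BM is **$K$-biased** if every site is within graph distance $K$ of a site $w$ with $|b_w|\ge1/K$.

A finite subset of $\mathbb Z^d$ fits in a large torus, so we work on a torus. The degrees are at most $\Delta=K(2K+1)^d$. All constants $c,C,c_0,C_1,\dots$ are positive and depend only on $d$ and $K$. We write $X\asymp Y$ for $cY\le X\le CY$. For operators this refers to quadratic forms on $L^2(\tilde\pi)$.

For $\Lambda\subset V$, let $E_\Lambda f$ be the conditional expectation of $f$ given the spins outside $\Lambda$, and set
$$
\mathcal L=\sum_v(I-E_v),\qquad \langle f,\mathcal Lf\rangle=\sum_v\|f-E_vf\|^2 .
$$
One SSF sweep is $e^{-\mathcal L}$, in which each spin receives heat-bath updates at rate one. Metropolis rates differ from these by at most a factor of two.

Cluster updates use the Edwards-Sokal measure [3] on spins and sets $\omega\subset E$ of open edges,
$$
\nu(s,\omega)\propto e^{\sum_vb_vs_v}\prod_{uv\in\omega}x_{uv}\,\mathbf 1\{W_{uv}s_us_v>0\},\qquad x_e=e^{2|W_e|}-1 .\tag{2}
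$$
Its spin marginal is $\tilde\pi$, and $\mathbb E$ denotes its expectation. Given $s$, the edges are independent. A satisfied edge is open with probability $x_e/(1+x_e)$, and an unsatisfied edge is closed. The clusters are the components of $(V,\omega)$. For $S\subset V$, write
$$
Z(S)=\sum_{v\in S}b_vs_v,\qquad Z^+(S)=\max\{Z(S),0\},
$$
and let $s^S$ be $s$ with the spins in $S$ reversed. Flipping a union $S$ of clusters multiplies the weight (2) by $e^{-2Z(S)}$.

The SW step $P_{\rm SW}$ draws $\omega$ and flips each cluster $\Gamma$ independently with probability $1/(1+e^{2Z(\Gamma)})$. Thus $P_{\rm SW}f=\mathbb E[\mathbb E[f|\omega]\,|\,s]$ and $0\le P_{\rm SW}\le I$. The Wolff step $P_{\rm W}$ draws $\omega$ and flips the cluster $\Gamma$ of a uniformly chosen site with the Metropolis probability $e^{-2Z^+(\Gamma)}$.

**Theorem 1.** *For every $K$-local and $K$-biased BM,*
$$
I-P_{\rm SW}\asymp I-e^{-\mathcal L},\qquad I-P_{\rm W}\asymp \mathcal L/N .
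$$

The main task is to prove, for every $f$, that
$$
\mathcal D(f):=\mathbb E\sum_{\Gamma}|\Gamma|\,e^{-2Z^+(\Gamma)}\big(f(s^\Gamma)-f(s)\big)^2\le C\langle f,\mathcal Lf\rangle,\tag{3}
$$
where the sum runs over the clusters. It is not enough to show that large flips are rare in equilibrium, because $f$ may be concentrated on rare configurations.

### A. Estimates for flipping large clusters

We first divide $V$ into *patches*. Among the sites with $|b_w|\ge1/K$, choose a maximal set with mutual graph distances at least 3, and call its elements roots. Assign each site to the nearest root, breaking ties by a fixed order of the roots. Each patch is connected, contains all neighbors of its root, and lies within distance $K+2$ of the root. In particular, its size is at most a constant $n_0$.

**Lemma 1.** *There are constants $\kappa,c_0>0$ with the following property. Let $\Lambda$ be a union of patches, let $A\subset\Lambda$, and let $\Gamma_A$ be the union of the clusters that meet $A$. Then*
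$$
\mathbb E\Big[e^{-Z(\Gamma_A)+c_0|\Gamma_A|}\,\mathbf 1\{\Gamma_A\subset\Lambda\}\,\Big|\,s_{V\setminus\Lambda}\Big]\le e^{\kappa|A|}.
$$

The proof combines local modifications, as in pattern theorems [16], with the multiplicativity of the Hellinger affinity used by Kakutani [17].

*Proof.* Condition throughout on the spins outside $\Lambda$. For $\eta\in\{\pm1\}^A$, let $\nu_\eta$ be the measure further conditioned on $s_A=\eta$.

*Exploration.* We examine $\omega$ step by step. Let $R$ be the set of sites joined to $A$ by the open edges examined so far. Initially $R=A$, and the patches that meet $A$ are called used. At each step, examine the first unexamined edge that touches $R$, in a fixed order.

- If it is open and leads out of $\Lambda$, abort.
- If it is open and leads to a site $u$ in an unused patch $U$, next examine all edges inside $U$ at once and call $U$ used. This is a *patch step*.

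Stop when no unexamined edge touches $R$. The exploration ends without aborting exactly when $\Gamma_A\subset\Lambda$, and then $R=\Gamma_A$. If the final history $H$ has $n(H)$ patch steps, then
$$
|R|\le n_0\big(n(H)+|A|\big).\tag{4}
$$

*One patch step.* Consider a history that has just entered $U$ at $u$ and has positive probability under both $\nu_\eta$ and $\nu_{-\eta}$. No edge inside $U$ has been examined, and the entry edge is the only examined open edge touching $U$. Let $p$ and $q$ be the conditional laws of the edges inside $U$ under these two measures.

Let $w$ be the root of $U$. Since $u$ has a neighbor outside $U$, we have $u\ne w$. Choose a self-avoiding path from $u$ to $w$ in $U$, with last edge $e$. Let $\zeta'$ be the pattern in $U$ whose open edges are exactly those of the path, and let $\zeta=\zeta'\setminus\{e\}$.

We claim that $p(\zeta)\ge c$. Take any configuration consistent with the history. Keep $s_u$, choose the other spins on the path so as to satisfy it, open the edges of $\zeta$, and close all other edges touching $U$ except the entry edge. The history and the conditioning are preserved. The weight changes by a bounded factor, and the map is boundedly many-to-one. This proves the claim.

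Under $\zeta$, the root is isolated, and summing over its spin gives $2\cosh b_w$. Under $\zeta'$, it is joined to $A$ by known open edges. Its spin is then forced to a value $\theta$ under $\nu_\eta$ and to $-\theta$ under $\nu_{-\eta}$. Hence
$$
p(\zeta')=r_+\,p(\zeta),\qquad q(\zeta')=r_-\,q(\zeta),\qquad r_\pm=\frac{x_e\,e^{\pm\theta b_w}}{2\cosh b_w}.\tag{5}
$$
Here $r_\pm\le C$ and $|\sqrt{r_+}-\sqrt{r_-}|\ge c$. With $D=\sqrt p-\sqrt q$, Eq. (5) gives
$$
D(\zeta')-\sqrt{r_-}\,D(\zeta)=(\sqrt{r_+}-\sqrt{r_-})\sqrt{p(\zeta)} .
$$
Thus $D(\zeta)^2+D(\zeta')^2\ge c$, and for some constant $\kappa>0$,
$$
\sum\sqrt{pq}=1-\tfrac12\sum D^2\le e^{-\kappa}.\tag{6}
$$

*Summation.* At every other step, the corresponding sum is at most 1. Backward induction on the tree of histories therefore gives
$$
\sum_{H\ \rm final}\sqrt{\nu_\eta(H)\,\nu_{-\eta}(H)}\;e^{\kappa n(H)}\le1 .\tag{7}
$$
Let $H$ be final and not aborted. Flipping $R$ maps the event $\{s_A=\eta,H\}$ bijectively onto $\{s_A=-\eta,H\}$ and multiplies weights by $e^{-2Z(R)}$. By the Cauchy-Schwarz inequality,
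$$
\mathbb E\big[e^{-Z(R)}\mathbf 1\{s_A=\eta,H\}\big]\le\sqrt{\nu(s_A=\eta,H)\,\nu(s_A=-\eta,H)} .
$$
Take $c_0=\kappa/n_0$. By (4) and (7), the expectation in the lemma is at most
$$
e^{\kappa|A|}\sum_\eta\sqrt{\nu(s_A=\eta)\,\nu(s_A=-\eta)}\le e^{\kappa|A|}.\qquad\square
$$

The SW step flips a cluster $\Gamma$ with probability at most $e^{-Z(\Gamma)}$. Taking $\Lambda=V$ and $A=\{v\}$, we see that $v$ lies in a flipped cluster of at least $n$ sites with probability at most $e^{\kappa-c_0n}$, even at a critical point.

We also need the estimate for parts of clusters. For $S\subset V$, let $o(S)$ be the number of open edges with exactly one end in $S$. Let $k(S)$ be the number of components of $S$ under the open edges inside it. For $0<\varepsilon\le1$, define
$$
Y_\Lambda=\sum_{S\subset\Lambda}e^{-Z(S)+c_0|S|}\,\varepsilon^{\,o(S)+k(S)} .
$$

**Lemma 2.** *If $\Lambda$ is a union of patches, then $\mathbb E[Y_\Lambda\,|\,s_{V\setminus\Lambda}]\le e^{C_1\varepsilon|\Lambda|}$, where $C_1=\Delta e^{2K}+e^\kappa$.*

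*Proof.* Fix $S$, and condition on $s$ and on the edges inside $S$. The edges leaving $S$ are independent, and each is open with odds at most $e^{2K}$. The conditional mean of $\varepsilon^{o(S)}$ is therefore at most $(1+\varepsilon e^{2K})^{\Delta|\Lambda|}$ times the conditional probability that $o(S)=0$.

At the cost of this factor, we may keep only the terms with $o(S)=0$. Such a set equals $\Gamma_A$, where $A$ consists of the first site of each of its $k(S)$ clusters. By Lemma 1, these terms have total expectation at most
$$
\sum_{A\subset\Lambda}(\varepsilon e^\kappa)^{|A|}=(1+\varepsilon e^\kappa)^{|\Lambda|}.\qquad\square
$$

### B. Cluster flip as a sequence of block updates

#### 1. Blocks and chains

For an integer $\ell\ge1$, cut each coordinate cycle of the torus into arcs with lengths in $[\ell,2\ell)$, using a single arc if $L<2\ell$. This divides the torus into boxes. A *block* is the union of the patches whose roots lie in one box. Shifting all cuts by $j=0,\dots,\ell-1$ gives $\ell$ partitions of $V$ into blocks.

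Roots of adjacent patches are at lattice distance at most $r=K(2K+5)$. Hence a given edge joins different blocks in at most $dr$ of the partitions. With constants independent of $\ell$, we have the following.

- **(B1)** A block has at most $C_2\ell^d$ sites.
- **(B2)** For every $S\subset V$, some partition cuts at most $C_3|S|/\ell$ of the edges inside $S$.
- **(B3)** If $\ell\ge r$, an edge joins only blocks whose boxes are equal or adjacent, possibly diagonally.

A *chain* is a sequence of distinct blocks of one partition in which consecutive boxes are at most three boxes apart in each coordinate. At most $\ell(t+1)7^{dt}$ chains of $t+1$ blocks contain a given site.

We use three further facts. The first is the theorem of Sekanina and Karaganis [18]: the vertices of a finite connected graph can be ordered cyclically so that consecutive vertices are at distance at most three. The second is a cut-width bound [19], proved in Appendix A.

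**Lemma 3.** *For every $\Lambda\subset V$,*
$$
\|f-E_\Lambda f\|^2\le e^{C|\Lambda|^{d/(d+1)}}\sum_{v\in\Lambda}\|f-E_vf\|^2 .
$$

The third is a form of the cycle lemma [20].

**Lemma 4.** *Let real numbers $y_1,\dots,y_m\le y_*$ have sum $T>0$. Then at least $T/y_*$ of the $m$ cyclic shifts have all partial sums nonnegative.*

*Proof.* Let $t_j$, $j\ge0$, be the partial sums of the periodically extended sequence, and put $\mu_j=\min_{i\ge j}t_i$. Then $\mu_j$ is nondecreasing and $\mu_m-\mu_0=T$. If $\mu_{j+1}>\mu_j$, then $t_j=\mu_j$, so the shift starting at $j+1$ has the required property. In that case $\mu_{j+1}-\mu_j\le t_{j+1}-t_j\le y_*$. $\square$

#### 2. Ordering the blocks of a cluster

We now fix the parameters. Set
$$
a=C_1C_2+\ln(2\cdot7^d)+1,\qquad\varepsilon=\ell^{-d},\qquad\lambda=a+2d\ln\ell ,
$$
and choose a constant $\ell\ge r$ so large that $4\lambda C_3/\ell\le c_0$.

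For each connected set $\Gamma\subset V$, fix a partition given by (B2) for $S=\Gamma$. Let $B_1,\dots,B_m$ be the blocks that meet $\Gamma$, and let $\Lambda(\Gamma)$ be their union. By (B3) and Ref. [18], we can number them so that every cyclic shift is a chain. These choices depend only on the set $\Gamma$.

Suppose that $\Gamma$ is a cluster, and put
$$
y_i=-Z(\Gamma\cap B_i)+\frac{Z^+(\Gamma)}m+c_0|\Gamma\cap B_i|-\lambda\,o(\Gamma\cap B_i).
$$
By (B2), $\sum_io(\Gamma\cap B_i)\le2C_3|\Gamma|/\ell$, so $\sum_iy_i\ge c_0|\Gamma|/2$. By (B1), $y_i\le(2K+c_0)C_2\ell^d$. Lemma 4 shows that at least $c|\Gamma|$ cyclic shifts have nonnegative partial sums. We call them *good*.

Take a good shift and relabel its blocks as $B_1,\dots,B_m$. Write
$$
\Lambda_0=\emptyset,\qquad\Lambda_t=B_1\cup\dots\cup B_t,\qquad S_t=\Gamma\cap\Lambda_t .
$$
Let $1\le t<m$. Since $\Gamma$ is connected by open edges, each $o(\Gamma\cap B_i)$ is at least 1, and every component of $S_t$ has an open edge leaving $S_t$. Thus each of $t$, $o(S_t)$ and $k(S_t)$ is at most $\sum_{i\le t}o(\Gamma\cap B_i)$. The inequality $y_1+\dots+y_t\ge0$ now yields
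$$
e^{-2Z^+(\Gamma)}\le e^{-tZ^+(\Gamma)/m}\le e^{-at}\,e^{-Z(S_t)+c_0|S_t|}\,\varepsilon^{\,o(S_t)+k(S_t)} .\tag{8}
$$
The flipping probability of the whole cluster is thereby bounded by one term of $Y_{\Lambda_t}$, times $e^{-at}$.

#### 3. Proof of Eq. (3)

The function $E_{\Lambda(\Gamma)}f$ takes the same value at $s$ and $s^\Gamma$. The weight $\nu(s,\omega)e^{-2Z^+(\Gamma)}$ is also invariant under flipping $\Gamma$. Hence
$$
\mathcal D(f)\le4\,\mathbb E\sum_\Gamma|\Gamma|\,e^{-2Z^+(\Gamma)}\big(f-E_{\Lambda(\Gamma)}f\big)^2 .
$$
We bound the factor $|\Gamma|$ by a constant times the number of good shifts. For each good shift, set $g_t=E_{\Lambda_t}f-E_{\Lambda_{t+1}}f$. Then $f-E_{\Lambda(\Gamma)}f=\sum_{t<m}g_t$, and the Cauchy-Schwarz inequality gives
$$
\mathcal D(f)\le C\,\mathbb E\sum_\Gamma\ \sum_{\rm good\ shifts}\ \sum_{t=0}^{m-1}2^t\,e^{-2Z^+(\Gamma)}g_t^2 .\tag{9}
$$

Group the terms of (9) by the chain $(B_1,\dots,B_{t+1})$, which determines $g_t$. A cluster contributes at most once to a given chain, because $B_1$ determines the shift.

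For $t=0$, at most $|B_1|\le C$ clusters contribute. For $t\ge1$, different clusters give different sets $S_t$. By (8), their total coefficient is at most $e^{-at}Y_{\Lambda_t}$. The function $g_t$ depends only on the spins outside $\Lambda_t$, and $\varepsilon|\Lambda_t|\le C_2t$. Lemma 2 therefore gives
$$
\mathbb E\big[Y_{\Lambda_t}g_t^2\big]\le e^{C_1C_2t}\|g_t\|^2 .
$$
For all $t\ge0$ we have $g_t=E_{\Lambda_t}(f-E_{\Lambda_{t+1}}f)$. Since $\ell$ is now a constant, Lemma 3 gives
$$
\|g_t\|^2\le e^{C(t+1)^{d/(d+1)}}\sum_{v\in\Lambda_{t+1}}\|f-E_vf\|^2 .
$$
Counting the chains that contain each $v$, and using the value of $a$, we obtain
$$
\mathcal D(f)\le C\Big(\sum_{t\ge0}(t+1)\,e^{-t+C(t+1)^{d/(d+1)}}\Big)\langle f,\mathcal Lf\rangle .
$$
The series converges, which proves (3). $\square$

### C. Swendsen-Wang and Wolff algorithms

*Proof of Theorem 1.* For the Wolff step, $\langle f,(I-P_{\rm W})f\rangle=\mathcal D(f)/2N$, so (3) is the upper bound. Given any $s$, a site is a cluster by itself with probability at least $e^{-2K\Delta}$, and its flip is accepted with probability at least $e^{-2K}$. This gives the lower bound.

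For the SW step, the signs of the clusters are independent given $\omega$. The Efron-Stein inequality yields
$$
\langle f,(I-P_{\rm SW})f\rangle=\mathbb E\,{\rm Var}(f|\omega)\le\frac12\,\mathbb E\sum_\Gamma\frac{(f(s^\Gamma)-f(s))^2}{1+e^{2Z(\Gamma)}}\le\frac{\mathcal D(f)}2 .\tag{10}
$$
Since $1-e^{-x}\asymp x/(1+x)$ for $x\ge0$, the spectral theorem gives
$$
\langle f,(I-e^{-\mathcal L})f\rangle\asymp\min_g\big(\|f-g\|^2+\langle g,\mathcal Lg\rangle\big).\tag{11}
$$
By (3), (10) and $0\le I-P_{\rm SW}\le I$, every $g$ satisfies
$$
\langle f,(I-P_{\rm SW})f\rangle\le2\|f-g\|^2+C\langle g,\mathcal Lg\rangle .
$$
With (11), this is the upper bound. The lower bound is proved in Appendix B. $\square$

The upper bound also covers other flipping rules. Suppose an update draws $\omega$ and then moves from $s$ to $s'$ in any way that preserves $\nu(\cdot|\omega)$. Then $\frac12\mathbb E(f(s)-f(s'))^2\le2\,\mathbb E\,{\rm Var}(f|\omega)$. This includes the ghost-spin scheme described in Ref. [6].

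## III. Monte Carlo Sampling of Generalized Ising Models

### A. Arbitrary local Boltzmann machine

Consider a generalized Ising model of visible spins,
$$
\pi(\sigma)\propto\exp\Big(\sum_AM_A\prod_{i\in A}\sigma_i\Big).
$$
A **$K$-local representation** of $\pi$ is a $K$-local BM with visible marginal $\pi$, in which every connected component of the hidden spins has at most $K$ sites and has a visible neighbor. Deep spins count as hidden.

Call two visible sites linked if they lie in a common set $A$ with $M_A\ne0$. The model is **$K$-asymmetric** if every visible site is within $K$ links of a set $A$ with $|A|$ odd and $|M_A|\ge1/K$. A periodic finite-range model with connected interactions and at least one odd term is $K$-asymmetric on all large tori compatible with its period, with one value of $K$.

For a reversible transition operator $P$, let $\tau$ be the inverse of its spectral gap. For a nonzero observable $O$ of mean zero, let
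$$
\tau(O)=\sum_{t\ge0}\frac{\langle O,P^tO\rangle}{\langle O,O\rangle}=\frac{\langle O,(I-P)^{-1}O\rangle}{\langle O,O\rangle}
$$
be its integrated autocorrelation time. The label SW refers to $P_{\rm SW}$ on the extended space. The label SSF refers to $e^{-\mathcal L_0}$, where $\mathcal L_0$ is the heat-bath operator of $\pi$ on the original space.

**Theorem 2.** *Take a $K$-local representation of a generalized Ising model. Suppose that the model is $K$-asymmetric or that the representation is $K$-biased. Then*
$$
\tau_{\rm SW}\asymp\tau_{\rm SSF},\qquad\tau_{\rm SW}(O)\asymp\tau_{\rm SSF}(O)
$$
*for every nonzero visible observable $O$ of mean zero.*

*Proof.* We first show that asymmetry forces a bias. Summing over a hidden component $Q$ adds to $\ln\pi$ a function $\phi_Q$ of the visible neighbors of $Q$. Reversing the spins in $Q$ shows that
$$
|\phi_Q(\sigma)-\phi_Q(-\sigma)|\le2\sum_{w\in Q}|b_w| .
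$$
The $M_A$ are the Fourier coefficients of $\ln\pi$. For $|A|$ odd and $v\in A$, it follows that
$$
|M_A|\le|b_v|+\sum_{Q\ \text{adjacent to}\ v}\ \sum_{w\in Q}|b_w| .
$$
If $|M_A|\ge1/K$, there is thus a field of strength at least $1/[K(1+\Delta K)]$ within distance $K$ of $v$. Linked sites are either coupled directly or adjacent to a common $Q$, so they are within distance $K+1$. Every hidden site is within distance $K$ of a visible one. After enlarging $K$, the BM is $K$-biased, and Theorem 1 applies.

It remains to compare $\mathcal L$ with $\mathcal L_0$. Let $\Pi$ be the conditional expectation given $\sigma$. We claim that, for visible $f$ and arbitrary $F$,
$$
\langle f,\mathcal Lf\rangle\le\langle f,\mathcal L_0f\rangle,\qquad\langle\Pi F,\mathcal L_0\Pi F\rangle+\|F-\Pi F\|^2\le C\langle F,\mathcal LF\rangle .\tag{12}
$$
The first inequality holds because further conditioning reduces the mean variance.

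For the second, let $N_v$ consist of a visible site $v$ and the hidden components adjacent to it. The function $\Pi E_{N_v}F$ does not depend on $\sigma_v$. The term of $v$ in $\langle\Pi F,\mathcal L_0\Pi F\rangle$ is therefore at most
$$
\|\Pi F-\Pi E_{N_v}F\|^2\le\|F-E_{N_v}F\|^2 .
$$
The hidden components are independent given $\sigma$, so $\|F-\Pi F\|^2\le\sum_Q\|F-E_QF\|^2$. The sets $N_v$ and $Q$ have bounded size and bounded overlap. Lemma 3 now proves (12).

Let $\gamma$ and $\gamma_0$ be the gaps of $\mathcal L$ and $\mathcal L_0$. Testing with one spin gives $\gamma_0\le1$. From (12) and ${\rm Var}\,F={\rm Var}\,\Pi F+\|F-\Pi F\|^2$, we get $\gamma\asymp\gamma_0$. Next,
$$
\langle O,\mathcal L^{-1}O\rangle=\sup_F\frac{\langle O,F\rangle^2}{\langle F,\mathcal LF\rangle},\qquad\langle O,F\rangle=\langle O,\Pi F\rangle ,
$$
so (12) also gives $\langle O,\mathcal L^{-1}O\rangle\asymp\langle O,\mathcal L_0^{-1}O\rangle$. Finally, inversion reverses inequalities between positive operators, and $(1-e^{-x})^{-1}\asymp1+1/x$. Both claims follow from Theorem 1. $\square$

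Whenever the dynamical exponent exists for one of the two algorithms, it therefore exists for the other and has the same value.

The theorem also applies to the construction of Ref. [6] for even interactions. That construction reduces each term with three or more spins to three-spin terms, and removes these by star-triangle transformations. The hidden spin of each star carries a nonzero field, since otherwise its partition function would be even. A periodic machine of this kind is thus biased, provided every site is within a bounded number of links of such a term.

Random switching between machines cannot lower the exponent either. Suppose each step chooses a representation independently of $\sigma$, samples its hidden spins, and applies $P_{\rm SW}$. The Dirichlet form of the resulting visible chain is an average of the forms (10). If all the representations satisfy the hypotheses with one $K$, then (3) and (12) bound this average by $C\langle f,\mathcal L_0f\rangle$.

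Lower bounds for local dynamics now apply to the cluster algorithm.

**Corollary.** *In the setting of Theorem 2 on a torus of side $L\ge2$, suppose that two visible spins at lattice distance at least $L/K$ satisfy $|{\rm Cov}(\sigma_i,\sigma_j)|\ge L^{-K}$. Then $\tau_{\rm SW}\ge cL^2/(\ln L)^2$.*

*Proof.* We follow Ref. [21]. The operator $\mathcal L_0$ is a sum of projections that annihilate the constants, and two of them commute unless their sites are linked. For such an operator, the Gosset-Huang inequality (Ref. [22], in the form of Eq. (F2) of Ref. [21]) gives $|{\rm Cov}(\sigma_i,\sigma_j)|\le Ce^{-cR\sqrt{\gamma_0}}$ at lattice distance $R$. Hence $\gamma_0\le C(\ln L)^2/L^2$, and Theorem 2 applies. $\square$

### B. Model on Kagomé lattice

The model simulated in Ref. [6] is
$$
\pi(\sigma)\propto\exp\Big(\beta\sum_{\langle i,j\rangle}\sigma_i\sigma_j+M\sum_{\triangle}\prod_{i\in\triangle}\sigma_i-M\sum_{\bigtriangledown}\prod_{i\in\bigtriangledown}\sigma_i\Big),\qquad0<M<\beta .
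$$
Its BM has one hidden spin per triangle, with couplings $\pm W\ne0$ and a field $b\ne0$. Reversing the hidden spins of the downward triangles turns it into a ferromagnet in a staggered field with zero sum.

This machine is $K$-local and $K$-biased, with $K$ depending only on $\beta$ and $M$. By Theorem 2, there is a constant $C(\beta,M)$ such that
$$
\frac1{C(\beta,M)}\le\frac{\tau_{\rm SSF}(O)}{\tau_{\rm SW}(O)}\le C(\beta,M)
$$
for all sizes and all visible observables, including the magnetization and its centered absolute value. The same holds for the relaxation times.

These bounds include the critical line, so the two algorithms have the same exponent there, and a smaller measured slope can only be a finite-size effect. If the critical correlations decay as a power, as the Ising scaling found in Ref. [6] indicates, the Corollary gives $z\ge2$. We do not prove that decay.

## IV. Conclusion and Discussion

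We showed that the SW algorithm on a local, biased BM differs from the SSF algorithm only by a constant factor. Odd interactions force a bias in every local representation, so the hidden spins can be optimized only for that factor. Our constants are far from optimal and grow as the fields weaken. The results are therefore compatible with large practical gains such as those in Ref. [6].

Neither the bias nor the lattice geometry can be dropped. Without fields, $P_{\rm SW}$ annihilates the total magnetization $m$, whereas $\tau_{\rm SSF}(m)\ge{\rm Var}(m)/N$. The comparison then fails whenever the susceptibility diverges. On a bounded-degree expander, a ferromagnet in a uniform field has a size-independent SW gap [11]. For strong coupling, however, the SSF algorithm needs exponential time to leave the state opposite to the field.

Our results do not cover machines without fields, which can represent only even interactions. It remains open whether frustration alone forces a similar equivalence for even observables. Nor do they cover algorithms that use several replicas and lattice symmetries [7, 8]. The Kagomé model is invariant under a spin flip combined with a reflection, so such algorithms remain natural candidates for lowering its exponent.

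## Appendix A: Relaxation in a finite region

We prove Lemma 3 by the path argument of Ref. [19]. Let $n=|\Lambda|\ge1$. Apply (B2) to $\Lambda$ at scale $\ell'=\lceil n^{1/(d+1)}\rceil$, and list its sites $v_1,\dots,v_n$ block by block. The number of edges joining an initial segment to the rest of $\Lambda$ is at most
$$
\chi=C_3n/\ell'+\Delta C_2\ell'^{\,d}\le Cn^{d/(d+1)} .
$$

Fix the outside spins, and let $\mu$ be the conditional law on $\Lambda$. For two configurations $(z,\bar z)$, let $(z^i,\bar z^i)$ be the pair obtained by exchanging their first $i$ spins. This map is a bijection, and
$$
\mu(z)\mu(\bar z)\le e^{4K\chi}\mu(z^i)\mu(\bar z^i).
$$
Since $z^0=z$ and $z^n=\bar z$,
$$
2\,{\rm Var}_\mu f\le n\,e^{4K\chi}\sum_{i=1}^n\sum_{z,\bar z}\mu(z^i)\mu(\bar z^i)\big(f(z^i)-f(z^{i-1})\big)^2 .
$$
The configuration $z^{i-1}$ is $z^i$ with its spin at $v_i$ replaced by that of $\bar z^i$. The law of the replacement is at most $C$ times the heat-bath law at $v_i$. The $i$th term is thus at most $C\mu[(f-E_{v_i}f)^2]$. Averaging over the outside spins and absorbing the factor $Cn$ in the exponential completes the proof. $\square$

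## Appendix B: Lower bound for Swendsen-Wang algorithm

This argument adapts that of Ref. [14]. Write $P=P_{\rm SW}$, $G=\mathbb E[f|\omega]$, and $g=Pf=\mathbb E[G|s]$. Let $\omega_v$ be the state of the edges at $v$, and let $g_v$ be the mean of $G$ given $s$ and given that these edges are closed.

The function $g_v$ does not depend on $s_v$, so $\|g-E_vg\|\le\|g-g_v\|$. The edges at $v$ are closed with conditional probability at least $e^{-2K\Delta}$. Hence
$$
(g-g_v)^2\le e^{2K\Delta}\,{\rm Var}\big(\mathbb E[G|s,\omega_v]\,\big|\,s\big).
$$
Given $s$, expand $G$ orthogonally in the independent edge variables. A nonempty set of edges has at most two common endpoints. The variances on the right therefore sum to at most $2\,{\rm Var}(G|s)$, and
$$
\langle g,\mathcal Lg\rangle\le C\,\mathbb E\,{\rm Var}(G|s)=C\langle f,(P-P^2)f\rangle\le C\langle f,(I-P)f\rangle .
$$
Also $\|f-g\|^2\le\langle f,(I-P)f\rangle$. Inserting this $g$ in (11) gives $I-e^{-\mathcal L}\le C(I-P)$. $\square$

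## Appendix C: Continuous spins

Embedding algorithms [2, 13] write a spin as a pair $(s_v,\xi_v)$ and apply a cluster update to the signs $s$ at fixed $\xi$. Let $\xi_v$ have a reference probability law $\rho_v$ on a standard Borel space, and keep the geometric conditions of a $K$-local BM. With respect to $\rho=\prod_v\rho_v$ and counting measure, take a density proportional to
$$
\exp\Big(\sum_{uv\in E}W_{uv}(\xi)s_us_v+\sum_vb_v(\xi)s_v+\sum_v\Phi_v(\xi)\Big).
$$
Assume the following for some $\delta>0$.

1. The functions $W_e$, $b_v$ and $\Phi_v$ are bounded by $K$ and depend only on $\xi$ within graph distance $K$ of $e$ or $v$.
2. Each $W_{uv}$ has a fixed sign. There are functions $\alpha_v(\xi_v)\in[0,1]$ with $\delta\alpha_u\alpha_v\le|W_{uv}|\le K\alpha_u\alpha_v$ and $\rho_v(\alpha_v\ge\delta)\ge\delta$.
3. Every site is within distance $K$ of a site $w$ such that, with $\rho$-probability at least $\delta$, both $|b_w|\ge\delta$ and $\alpha_v\ge\delta$ for all $v$ within distance $K$ of $w$.

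An example is the nearest-neighbor $O(n)$ model with a bounded on-site potential that is not almost everywhere invariant under the chosen reflection. There $\alpha_v$ is the absolute value of the reflected component.

**Theorem 3.** *Under these assumptions, let $\mathcal L$ be the heat-bath operator for the pairs $(s_v,\xi_v)$. Then $I-P_{\rm SW}\le C(I-e^{-\mathcal L})$ and $I-P_{\rm W}\le C\mathcal L/N$, with $C$ depending only on $d$, $K$ and $\delta$.*

*Proof.* Conditioning outside a region now includes $\xi$, and the SW step conditions on $(\omega,\xi)$. Only the patches and Lemmas 1 and 3 need changes.

Choose the roots as a maximal set of the sites in assumption 3 with mutual distances at least $2K+3$. A patch $U$ then contains the ball of radius $K+1$ about its root $w$. Thus $b_w$ and the couplings at $w$ depend only on $\xi_U$. The patches still have bounded radius, so (B1)–(B3) hold with a larger $r$.

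In a patch step, reveal $\xi_U$ together with the edges, and regard $p$ and $q$ as densities. Let $\mathcal G$ be the set of $\xi_U$ with $|b_w|\ge\delta$ and $\alpha_v\ge\delta$ throughout $U$. Then $\rho(\mathcal G)\ge c$.

In the local modification, also replace $\xi_U$ by any prescribed point of $\mathcal G$. Since $x_{uv}\asymp\alpha_u\alpha_v$, the weight of the entry edge decreases by at most a bounded factor, and the path edges have weights bounded below. Boundedly many other terms change, each by a bounded factor. Hence $p(\xi_U,\zeta)\ge c$ on $\mathcal G$.

The signs of the couplings are fixed, so (5) holds for each $\xi_U\in\mathcal G$. Integrating $D(\xi_U,\zeta)^2+D(\xi_U,\zeta')^2\ge c$ over $\mathcal G$ gives (6). A flip preserves $\xi$, so the rest of Lemma 1 holds with integrals over histories in place of sums.

In Lemma 3, count local energy terms instead of edges. Each has bounded range and so is cut by boundedly many of the shifted partitions. This again gives $\chi\le Cn^{d/(d+1)}$. The exchange map preserves the product reference measure, and all single-site conditional densities are bounded above and below. Appendix A therefore applies.

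Lemma 2, Sec. II B and the upper bounds in Sec. II C now follow as written. $\square$
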